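# WORK–DEPTH TRADE-OFFS FOR THE SOLUTION OF BIDIAGONAL AND TRIDIAGONAL SYSTEMS BY LINEAR ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Accelerated Parallel Gauss algorithm speeds up its bidiagonal iterations by updating the unknowns in $k$ residue classes. We ask how much more could be gained by any linear algorithm, allowing arbitrary constants and free preprocessing of the matrix. For bidiagonal systems whose multipliers have a common modulus less than one, we give a lower bound on the additions needed to reach a given accuracy in a given number of parallel steps. A construction nearly attains it once the number of steps is about twice the binary logarithm of the decay length. In the usual timing model of a vector computer, a suitable $k$ is then optimal up to an additive constant independent of the order $n$ of the system.

We also show that an exact linear algorithm of depth $t$ for a non-degenerate tridiagonal system needs $3n-6t$ additions. On the strictly dominant symmetric model problem, $2n+O(\sqrt n)$ additions in depth $O(\sqrt n)$ suffice for any fixed accuracy.

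## 1. Introduction.

This paper concerns the parallel cost of solving, to a prescribed accuracy, the bidiagonal system

$$(I+L)f=c, \tag{1.1}$$

where $L=\mathrm{Subdiag}(\ell_2,\dots,\ell_n)$ and $|\ell_j|\le\eta$ with $0<\eta<1$.

The Accelerated Parallel Gauss algorithm (APG) of Heller, Stevenson and Traub [1974] reduces a tridiagonal system to a recurrence for the pivots and two systems of this kind. Each is solved by a vector iteration that cycles through the residue classes of the indices modulo $k$. Those authors work with $k=2$ and remark that the best $k$ depends on the machine and on $n$. We ask whether this device, with the best $k$, leaves anything for another algorithm to gain.

Let $0<\varepsilon<1/3$ be the accuracy. Let $w$ be the least integer with $\eta^w\le\varepsilon$, and suppose $w\ge3$. When all $|\ell_j|=\eta$, we prove that every linear algorithm with $t$ parallel steps performs at least

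$$n-1+\frac{(w-2)(n-t-1)}{t+w-1} \tag{1.2}$$

additions. For $t\ge2\lceil\log_2w\rceil$ we give an algorithm that performs at most

$$n-1+(w-2)\left\lceil\frac{n}{t+w-2\lceil\log_2w\rceil}\right\rceil .$$

If a vector instruction of length $m$ takes time $\tau m+\sigma$, it follows that the least possible time is within $(\tau+\sigma)w$ of

$$\tau(n-1)+2\sqrt{\sigma\tau(w-2)n}.$$

The iteration of APG reaches this range when $k$ is chosen properly. We also prove lower bounds for complete tridiagonal systems, which separate APG from all exact linear algorithms.

The closest earlier result is the inequality $s+t\ge2n-2$ of Snir [1986], relating the size $s$ and depth $t$ of a circuit that computes all prefixes exactly. Sergeev [2025] is a recent study of optimal prefix circuits. Hyafil and Kung [1977] proved a related trade-off for the exact evaluation of a linear recurrence.

Many algorithms exploit the decay of the inverse. Among them are incomplete cyclic reduction (Heller [1976]), overlapped partitions (Larriba-Pey, Jorba and Navarro [1993]), the method of Sun [1995], and the truncated scans of *Sliding Window Recurrences* [2025]. APG with large $k$ is essentially an overlapped partition. Maslen and Rockmore [2025] treat windows of exactly prescribed length.

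We know of no earlier work–depth lower bound of the type (1.2) for approximate solutions. The difficulty is that the computed matrix is not prescribed. An output may depend slightly on any input, and later operations may amplify that dependence. Our argument allows for this, and it yields Snir's inequality for linear algorithms as a limiting case.

Section Two defines the class of algorithms and presents two of its members. Section Three proves (1.2). Tridiagonal systems are treated in Section Four, and Section Five compares running times.

## 2. Two Algorithms.

### 2.1 Linear Algorithms.

A *linear algorithm* starts from the inputs $c_1,\dots,c_n$ and forms a sequence of *gates* $\alpha u+\beta v$. The operands $u,v$ are inputs or earlier gates. The constants $\alpha,\beta$ may depend in any way on the matrix, but not on $c$.

Inputs and gates are called *nodes*, and each node holds a linear form in $c$. Each output $y_j$ is a constant multiple of some node, so that $y=Yc$ for a matrix $Y$. The *size* $s$ is the number of gates, that is, of additions. Inputs have depth zero, and the depth of a gate is one more than the larger depth of its operands. The *depth* of the algorithm is the largest depth of a node.

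The class contains the two bidiagonal stages of APG and the Jacobi, SOR and Chebyshev iterations, with starting vectors linear in $c$. It also contains cyclic reduction, recursive doubling and partition methods. It does not contain conjugate gradients.

Write $G$ for the inverse of the coefficient matrix. The algorithm has *accuracy* $\varepsilon$ if $|Y_{ji}-G_{ji}|\le\varepsilon$ for all $i,j$. Our lower bounds therefore also hold under the stronger requirement $\|Y-G\|_\infty\le\varepsilon$. The two algorithms below meet that requirement if $w$ is computed from $(1-\eta)\varepsilon$.

For (1.1), $G$ is lower triangular with $G_{ji}=\prod_{p=i+1}^j(-\ell_p)$. Put

$$S(i,j)=\sum_{p=i}^jG_{jp}c_p .$$

Two adjacent sums are combined by one gate:

$$S(i,j)=G_{jp}\,S(i,p)+S(p+1,j),\qquad i\le p<j. \tag{2.1}$$

Call $S(i,j)$ *adequate* if $i=1$ or $j-i+1\ge w$. An algorithm whose outputs are adequate sums has accuracy $\varepsilon$, since each omitted coefficient has modulus at most $\eta^w$. We assume $n\ge2$ and $w\ge2$ throughout.

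### 2.2 The $k$-fold Iteration.

The iteration of Heller, Stevenson and Traub, with general $k$, is as follows.

1. Set $f_j=c_j$ for all $j$.
2. For $q=1,2,\dots,k+w-2$, replace $f_j$ by $c_j-\ell_jf_{j-1}$ simultaneously for all $j\ge2$ with $j\equiv q+1\pmod k$.

**Lemma 2.1.** The $k$-fold iteration has accuracy $\varepsilon$, depth at most $k+w-2$, and size at most

$$n-1+(w-2)\left\lceil\frac{n-1}{k}\right\rceil .$$

*Proof.* By induction on $q$, a component updated at step $q$ receives the value $S(\max(1,j-q),j)$. This is adequate for $q\ge w-1$. The last $k$ steps have $q\ge w-1$, and together they update each $j\ge2$ once. Each of the first $w-2$ steps uses at most $\lceil(n-1)/k\rceil$ gates. ∎

### 2.3 A Restarted Algorithm.

The first $w-2$ steps above serve only to prepare starting values. A binary tree prepares such a value with the same number of gates and in less time. Its partial sums can then be used again, as in the prefix circuit of Brent and Kung [1982], to produce the outputs lying under the tree.

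Let $h=\lceil\log_2w\rceil$, let $t\ge2h$, and put $m=t-2h$. Divide the indices $2,\dots,n$ alternately into *runs* of length $m$ and *zones* of length $w$, beginning with a run. The last piece may be incomplete. Set $y_1=c_1$.

1. In each complete zone $z+1,\dots,z+w$, use (2.1) to combine adjacent pairs, then adjacent pairs of pairs, and so on, always pairing from the left. Accept the root $S(z+1,z+w)$ as $y_{z+w}$. In an incomplete zone form only the full pairs, quadruples, and so on.
2. In each run set $y_j=c_j-\ell_jy_{j-1}$.
3. For each remaining index $z+p$ of a zone, $1\le p<w$, let $v$ be the largest power of two dividing $p$, and set
$$y_{z+p}=G_{z+p,\,z+p-v}\;y_{z+p-v}+S(z+p-v+1,\,z+p).$$
The last term was formed in Step 1.

**Lemma 2.2.** The restarted algorithm has accuracy $\varepsilon$, depth at most $t$, and size at most

$$n-1+(w-2)\left\lceil\frac n{t+w-2h}\right\rceil .$$

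*Proof.* The roots and $y_1$ are adequate. Steps 2 and 3 extend adequate sums to the right, so all outputs are adequate.

Nodes of Step 1 have depth at most $h$. Hence the output $y_z$ just before a zone has depth at most $h+m$. In Step 3, $y_{z+p}$ is reached from $y_z$ by one gate for each non-zero binary digit of $p$. Since $p<2^h$, its depth is at most $2h+m=t$.

There is one gate for each of $y_2,\dots,y_n$, and at most $w-2$ further gates in each zone. There are at most $\lceil n/(w+m)\rceil$ zones. ∎

## 3. Analysis of Linear Algorithms.

In this section we bound the size of an arbitrary linear algorithm from below. We first set aside $n-1$ gates that are needed merely to connect the inputs. We then charge one further gate to each output, apart from certain exceptional outputs. Finally we use the depth to limit the number of exceptions.

Only two properties of the computed matrix are used:

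- **(A)** All principal minors of $Y$ of orders one and two are non-zero.
- **(B)** $Y_{ji}\ne0$ whenever $0\le j-i<w$.

We assume both in Sections 3.1 and 3.2.

### 3.1 Joining and Closing Gates.

List the gates in order of non-decreasing depth. Build an undirected graph by starting with the $n$ isolated inputs and adding the gates in this order, each with edges to its operands. A gate is *joining* if its operands lie in different components just before it is added. Otherwise it is *closing*.

The form held by a node involves only inputs that are in its component when it is added. In particular, the operands of a joining gate involve disjoint sets of inputs.

By (B), $y_j$ involves both $c_{j-1}$ and $c_j$ for $j\ge2$, so the final graph is connected. A joining gate lowers the number of components by one, and a closing gate leaves it unchanged. Hence there are exactly $n-1$ joining gates.

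For $i\ne j$, let $[i,j]=[j,i]$ denote the joining gate at which $c_i$ and $c_j$ first come into the same component.

### 3.2 Spines.

The *spine* of $j$ is the following path. Begin at the node supplying $y_j$, which involves $c_j$ by (A). While the current node is a joining gate, pass to its unique operand that involves $c_j$. The path ends either at a closing gate or at the input $c_j$. In the second case we call $j$ *free*.

Passing from a joining gate to this operand restricts the form to one component and rescales it. Thus every node on the spine holds a non-zero multiple of row $j$ of $Y$, restricted to a set of columns containing $j$.

**Lemma 3.1.** The spines of distinct indices have no node in common.

*Proof.* Suppose a node holding $\sum g_ic_i$ lies on the spines of $j$ and $j'$. Then $g_j$ and $g_{j'}$ are both non-zero, so both columns survive in both restrictions. The vector $(g_j,g_{j'})$ is therefore a non-zero multiple of $(Y_{jj},Y_{jj'})$ and also of $(Y_{j'j},Y_{j'j'})$. This contradicts (A). ∎

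The indices that are not free thus have distinct closing gates at the ends of their spines. If $F$ is the number of free indices, then

$$s\ge(n-1)+(n-F). \tag{3.1}$$

**Lemma 3.2.** Let $j$ be free, $i\ne j$, and $Y_{ji}\ne0$. Then $[i,j]$ lies on the spine of $j$, and its operand off the spine involves $c_i$.

*Proof.* The first node of the spine involves $c_i$ and the last does not. Let $g$ be the last node of the spine that involves $c_i$. It is a joining gate. Its operand on the spine involves $c_j$ but not $c_i$, so its other operand involves $c_i$. The two operands lay in different components before $g$ was added. Hence $g=[i,j]$. ∎

**Lemma 3.3.** Let $i<j<j'$, where $j$ and $j'$ are free and $j'-i<w$. Then $[i,j]$ has smaller depth than $[j,j']$.

*Proof.* By (B) and Lemma 3.2, $[i,j]$ lies on the spine of $j$, while $[i,j']$ and $[j,j']$ lie on the spine of $j'$.

The gate that first puts $c_i,c_j,c_{j'}$ in one component equals two of these three gates. By Lemma 3.1, $[i,j]$ differs from the other two. Therefore $[i,j']=[j,j']$.

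Let $v$ be the operand of this gate off the spine of $j'$. By Lemma 3.2, $v$ involves both $c_i$ and $c_j$. So $[i,j]$ occurs no later than $v$ in the list, and

$$\operatorname{depth}[i,j]\le\operatorname{depth}v<\operatorname{depth}[j,j'].\qquad∎$$

### 3.3 The Trade-off.

**Theorem 3.1.** A linear algorithm of depth at most $t$ whose matrix satisfies (A) and (B) has size

$$s\ge n-1+\frac{(w-2)(n-t-1)}{t+w-1}.$$

*Proof.* Let $j_0<j_1<\dots<j_{t+1}$ be successive free indices. The $t+1$ gates $[j_{p-1},j_p]$ have depths between $1$ and $t$, so these depths cannot increase strictly. By Lemma 3.3, $j_{p+1}-j_{p-1}\ge w$ for some $p$. Hence at least $w-2$ indices between $j_0$ and $j_{t+1}$ are not free.

Put $e=n-F$. Grouping the gaps between successive free indices $t+1$ at a time gives

$$e\ge(w-2)\left\lfloor\frac{F-1}{t+1}\right\rfloor\ge\frac{(w-2)(n-e-t-1)}{t+1}.$$

Thus $e(t+w-1)\ge(w-2)(n-t-1)$, and (3.1) completes the proof. ∎

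If $Y$ has no zero on or below its diagonal, (B) holds for every $w$. Letting $w\to\infty$ gives Snir's inequality $s+t\ge2n-2$, here for every such matrix satisfying (A).

**Theorem 3.2.** Let $|\ell_j|=\eta$ for all $j$, let $0<\varepsilon<\min(\eta,1/3)$, and let $w$ be the least integer with $\eta^w\le\varepsilon$. Every linear algorithm for (1.1) of accuracy $\varepsilon$ and depth at most $t$ has size at least (1.2). If $t\ge2h$, where $h=\lceil\log_2w\rceil$, the least size $s(n,t)$ of such an algorithm satisfies

$$\frac{(w-2)(n-t-1)}{t+w-1}\ \le\ s(n,t)-(n-1)\ \le\ (w-2)\left\lceil\frac{n}{t+w-2h}\right\rceil .$$

*Proof.* For $0\le j-i<w$ we have $|G_{ji}|=\eta^{j-i}>\varepsilon$. This gives (B), and in particular a non-zero diagonal. Since $G$ is unit lower triangular with entries of modulus at most one, each principal minor of $Y$ of order two has modulus at least

$$(1-\varepsilon)^2-\varepsilon(1+\varepsilon)=1-3\varepsilon>0.$$

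So (A) holds. Apply Theorem 3.1 and Lemma 2.2. ∎

For $w\ge3$ and $n\to\infty$, the ratio of the two bounds tends to $1+(2h-1)/(t+w-2h)$. This is close to one whenever $t$ or $w$ is large. The price of parallelism is therefore about $(w-2)/(t+w)$ extra additions per unknown. At the same depth the $k$-fold iteration pays about $(w-2)/(t-w+2)$, which is asymptotically the same when $t/w$ is large.

The same bounds hold for prefix circuits over a general associative operation, if output $j$ may be any product $x_i\circ\dots\circ x_j$ with $i\le\max(1,j-w+1)$. Both algorithms use only the concatenation (2.1), and the lower bound follows on taking the operation to be addition.

## 4. Tridiagonal Systems.

We now consider $Ax=c$, where $A$ has unit diagonal, subdiagonal $a_2,\dots,a_n$ and superdiagonal $b_1,\dots,b_{n-1}$. In this section $G=A^{-1}$. The algorithms covered by the lower bounds need not use a factorization of $A$.

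### 4.1 Approximate Solutions.

The *model problem* has $a_j=b_j=a$, with $a$ real and $0<|a|<1/2$. Put

$$\eta=\frac{2|a|}{1+\sqrt{1-4a^2}}<1 .$$

Write $A=(I+L)D(I+R)$. By Lemma 3.1 of Heller, Stevenson and Traub [1974], the diagonal entries of $D$ exceed $(1+\sqrt{1-4a^2})/2$. Hence the entries of $L$ and $R$ are bounded in modulus by $\eta$, and those of $D^{-1}$ by $2$.

**Theorem 4.1.** Consider the model problem with $0<\varepsilon<\min(|a|,1/4)$.

(i) Let $v$ be the least integer with $|a|^v\le\varepsilon$. Every linear algorithm of accuracy $\varepsilon$ has size at least $2n-1-\lceil n/v\rceil$, whatever its depth.

(ii) Choose $w\ge2$ with $4\eta^w\le(1-\eta)\varepsilon$. Given the factorization, two $k$-fold iterations achieve accuracy $\varepsilon$ with depth at most $2(k+w-2)$ and size at most $2(n-1)+2(w-2)\lceil(n-1)/k\rceil$.

*Proof.* (i) In the series $G=\sum_m(I-A)^m$, all contributions to a given entry have the same sign. Thus $|G_{ji}|\ge|a|^{|j-i|}$, and $Y_{ji}\ne0$ for $|j-i|<v$.

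The matrix $G$ is symmetric with eigenvalues greater than $1/2$, and so are its principal submatrices of order two. The corresponding submatrices of $Y-G$ have spectral norm at most $2\varepsilon<1/2$. Hence (A) holds, and (B) holds with $v$ in place of $w$.

If two free indices $j,j'$ were less than $v$ apart, Lemma 3.2 would place $[j,j']$ on both spines, contrary to Lemma 3.1. So $F\le\lceil n/v\rceil$, and (3.1) applies.

(ii) Let $P=(I+L)^{-1}$ and $Q=(I+R)^{-1}$. Let $\hat P$ and $\hat Q$ be the matrices computed by the two iterations, the second run with the indices reversed. They arise from $P$ and $Q$ by deleting entries of modulus at most $\eta^w$. All four matrices have absolute row and column sums at most $1/(1-\eta)$. Each entry of

$$G-\hat QD^{-1}\hat P=(Q-\hat Q)D^{-1}P+\hat QD^{-1}(P-\hat P)$$

therefore has modulus at most $4\eta^w/(1-\eta)\le\varepsilon$. The factor $D^{-1}$ is absorbed in the constants, and Lemma 2.1 gives the counts. ∎

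### 4.2 Exact Solutions.

Gaussian elimination solves the system exactly with $2n-2$ gates, but its depth is proportional to $n$. We show that an exact algorithm of depth $o(n)$ needs asymptotically at least half as many gates again.

Call $A$ *non-degenerate* if all $a_j$ and $b_j$ are non-zero and every principal submatrix on consecutive indices is non-singular. By the lemma of Heller, Stevenson and Traub just cited, the second condition holds for real $A$ whenever $\max_j|4a_jb_{j-1}|\le1$. We need the following form of the classical description of the inverse.

**Lemma 4.1.** Let $A$ be non-degenerate. Then $G$ has no zero entry. For $j\ne p$, the ratio $G_{ji}/G_{pi}$, as a function of $i$, is constant for $i\le\min(j,p)$, constant for $i\ge\max(j,p)$, and one-to-one for $\min(j,p)\le i\le\max(j,p)$.

*Proof.* Up to sign, a cofactor of $A$ is a product of off-diagonal entries, a leading principal minor and a trailing principal minor. Hence it is non-zero.

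Row $j$ of $G$ satisfies

$$b_{i-1}g_{i-1}+g_i+a_{i+1}g_{i+1}=0\qquad(i\ne j), \tag{4.1}$$

with terms out of range omitted. These equations determine $g_j,\dots,g_n$ from $g_n$, and $g_1,\dots,g_j$ from $g_1$. This proves the two statements of constancy.

Suppose the ratio takes the same value $\theta$ at two points $i<i'$ of the closed interval between $j$ and $p$. Let $g$ be row $j$ minus $\theta$ times row $p$. It vanishes at $i$ and $i'$ and satisfies (4.1) between them. By non-degeneracy it vanishes at all of $i,\dots,i'$. The recurrence extends these zeros as far as $j$ and $p$, and constancy extends them everywhere. This contradicts the non-singularity of $G$. ∎

**Theorem 4.2.** Let $A$ be non-degenerate and $n\ge3$. A linear algorithm of depth at most $t$ with $Y=A^{-1}$ has size

$$s\ge3n-6t .$$

*Proof.* We delete most of the output gates and show that nearly $2n$ gates must remain.

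*Records.* Every row of $G$ involves all inputs, and no two rows are proportional. So the outputs are supplied by $n$ distinct gates, each of depth at least two.

For each $d$ for which there are outputs of depth at most $d$, call the least and the greatest of their indices *records*. The number $m$ of records is at most $2(t-1)$. Let $p$ be the least index among the outputs of minimum depth. List the records as

$$1=l_u<\dots<l_1<l_0=p=r_0<r_1<\dots<r_{u'}=n .$$

For $q\ge1$, every output of smaller depth than output $r_q$ has index at most $r_{q-1}$. Likewise, every output of smaller depth than output $l_q$ has index at least $l_{q-1}$. The depths increase strictly along $r_1,r_2,\dots$ and along $l_1,l_2,\dots$.

*Deletion.* Delete the $n-m$ output gates that are not records, using zero wherever they served as operands. By induction on depth, the form at a surviving node changes by a combination of the rows of $G$ belonging to deleted gates of smaller depth. The records now compute an $m\times n$ matrix $Z$ with rows

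$$Z_j=G_j-\sum_{j'}\gamma_{jj'}G_{j'}, \tag{4.2}$$

where $j'$ runs over outputs of smaller depth than $j$. In particular $Z_p=G_p$.

*Columns of $Z$.* We claim that $Z$ has at least $n-m$ pairwise non-proportional columns. Put $z_j(i)=Z_{ji}/G_{pi}$. If columns $i$ and $i'$ are proportional, then $z_j(i)=z_j(i')$ for every record $j$.

For $q\ge1$, assign to $r_q$ the *cell* $r_{q-1}\le i<r_q$, and to $l_q$ the cell $l_q<i\le l_{q-1}$. There are $m-1$ cells, and their sizes add up to $n-1$. Order them by the depths of their records, breaking ties arbitrarily.

Consider $j=r_q$. By (4.2) and Lemma 4.1:

- $z_j$ is one-to-one on $r_{q-1}\le i\le r_q$, because the subtracted terms contribute a constant there.
- $z_j$ equals $z_j(r_q)$ for all $i\ge r_q$, and so on all later cells on the right.
- $z_j$ has a single value on all later cells on the left. Their indices do not exceed $p$ or any $j'$ occurring in (4.2).

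Discard from the cell of $j$ the column, if there is one, at which $z_j$ takes this last value. Then $z_j$ distinguishes the remaining columns of the cell from one another and from every column of every later cell. Treat the cells of the $l_q$ symmetrically. At least $(n-1)-(m-1)$ columns remain, which proves the claim.

*Counting edges.* The last step is the count familiar from the transposition principle (see Kaminski, Kirkpatrick and Bshouty [1988]). Direct the edges from operands to gates. Remove all gates from which no record gate can be reached, and let $s'$ be the number left. Attach one exit edge to each record gate.

Every remaining node has an outgoing edge; for the inputs this holds because $Z_p$ has no zero entry. If $B$ nodes have two or more outgoing edges, then

$$n+s'+B\le2s'+m. \tag{4.3}$$

Associate with each node the $m$-vector that gives the effect on the record outputs of a unit change in its value. For $c_i$ this is column $i$ of $Z$. If a node has just one outgoing edge, its vector is a multiple of its successor's vector or of a coordinate vector.

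Take a direction that occurs among the columns of $Z$ and is not a coordinate direction. The last node whose vector is non-zero and has this direction must have at least two outgoing edges. Since $Z_p$ has no zero entry, at most one coordinate direction occurs among the columns. Hence $B\ge n-m-1$.

Now (4.3) gives $s'\ge2n-2m-1$, and so

$$s\ge s'+(n-m)\ge3n-3m-1\ge3n-6t.\qquad∎$$

## 5. Comparison of Running Times.

### 5.1 The Best Choice of $k$.

We use the timing model of Heller, Stevenson and Traub, with a gate as the unit operation. An instruction of length $m$ carries out $m$ gates whose operands are already available. It takes time $\tau m+\sigma$, where $\tau,\sigma>0$. Movement of data and work on the matrix alone are not charged.

An algorithm of size $s$ and depth $t$ needs at least $t$ instructions, and it can be executed with one instruction for each depth. Its time is therefore $\tau s+\sigma t$.

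**Theorem 5.1.** Let $L$, $\varepsilon$ and $w$ be as in Theorem 3.2, with $w\ge3$. Put

$$T_0=\tau(n-1)+2\sqrt{\sigma\tau(w-2)n},\qquad \Delta=\tau(w-2)+\sigma(w-1).$$

Every linear algorithm for (1.1) of accuracy $\varepsilon$ takes time at least $T_0-\Delta$. The $k$-fold iteration with

$$k=\left\lceil\sqrt{\tau(w-2)n/\sigma}\,\right\rceil$$

takes time at most $T_0+\Delta$.

*Proof.* Put $K=\tau(w-2)$ and $x=t+w-1$. Then $n-t-1\ge n-x$, so Theorem 3.2 gives

$$\tau s+\sigma t\ \ge\ \tau(n-1)+\frac{Kn}{x}+\sigma x-K-\sigma(w-1)\ \ge\ T_0-\Delta .$$

By Lemma 2.1, the $k$-fold iteration takes time at most

$$\tau(n-1)+K\left(\frac nk+1\right)+\sigma(k+w-2).$$

For the stated $k$ we have $Kn/k\le\sqrt{\sigma Kn}$ and $\sigma k\le\sqrt{\sigma Kn}+\sigma$. ∎

Thus the $k$-fold iteration has the optimal terms of orders $n$ and $\sqrt n$, although it uses no precomputed products of the multipliers.

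The restarted algorithm narrows the remaining gap. If the above $k$ is at least $w$, take $t=k-w+2h$. The same calculation with Lemma 2.2 gives a time within $2\tau(w-2)+2\sigma h$ of the lower bound.

### 5.2 The Model Problem.

In the model problem the moduli $|\ell_j|$ increase to $\eta$. Since $\eta^{w-1}>\varepsilon$, the proof of Theorem 3.2 applies to the trailing principal submatrix beyond an index independent of $n$. We restrict an algorithm to that submatrix by setting the other inputs to zero. Theorem 5.1 therefore holds for the forward stage of APG on this problem, with a larger constant $\Delta$ that is still independent of $n$.

As an illustration take $|\ell_j|=0.75$, which is the limiting value for $a=0.48$. Let $\varepsilon=2^{-15}$ and $n=5000$, so that $w=37$. Let $\sigma=192\tau$, the ratio that Heller, Stevenson and Traub quote for addition on the STAR. The entries below are values of the bounds proved above, not measurements.

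| Method | Size | Depth | Time$/\tau$ |
|---|---|---|---|
| $k$-fold, $k=2$ | 92,499 | 37 | 99,603 |
| $k$-fold, $k=31$ | 10,669 | 66 | 23,341 |
| Restarted, $t=12$ | 9,759 | 12 | 12,063 |
| Lower bound $T_0-\Delta$ | | | 9,645 |

### 5.3 Iterative and Direct Methods.

Heller, Stevenson and Traub compared APG with particular direct methods. We can now compare it with all exact linear algorithms, for the work spent on a right-hand side.

**Corollary 5.1.** Let $\sigma\ge6\tau$ and $n\ge3$, and fix $a$, $\varepsilon$ and $v$ as in Theorem 4.1. On the model problem:

(i) Every exact linear algorithm takes time at least $3\tau n$.

(ii) The two bidiagonal stages of APG, with exact pivots and $k=\lceil\sqrt n\,\rceil$, reach accuracy $\varepsilon$ in time $2\tau n+O(\sqrt n)$.

(iii) Every linear algorithm of accuracy $\varepsilon$ takes time at least $(2-1/v)\tau n-2\tau$.

*Proof.* By Theorem 4.2, an exact algorithm takes time at least $\tau(3n-6t)+\sigma t\ge3\tau n$. Parts (ii) and (iii) follow from Theorem 4.1. ∎

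The tridiagonal bounds are less complete than the bidiagonal ones. Cyclic reduction uses about $4n$ gates in logarithmic depth, and we have not closed the gap between $3n$ and $4n$. Nor have we shown that the term of order $\sqrt n$ in (ii) is necessary for algorithms that bypass the factorization. None of the lower bounds addresses the arithmetic cost of computing the pivots.
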